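# A Short Proof of the Rate Estimates for Modified Iterative Runge-Kutta-Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence rate theorem of Pornsawad and Böckmann for modified Runge-Kutta-type regularization. The assumptions are theirs: a source condition, a scaled Lipschitz continuous derivative, bounds on the Runge-Kutta operators, and smallness conditions. Each iteration is split into an inexact proximal step and an averaging step. One induction then covers the discrepancy principle, the a priori rule and exact data, with the original constants. The assumptions restrict the step size and hence the number of iterations. For the Levenberg-Marquardt member of the family we also prove rates without this restriction, assuming a small initial error and source element, and either exact data or a different a priori rule.

**Keywords:** Nonlinear ill-posed problems, Runge-Kutta methods, Inexact proximal step, Source condition, Stopping rules

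**AMS Classification:** 65J15, 65J20, 47J06

## 1. Introduction

Let $F:\mathcal D(F)\subset X\to Y$ be a Fréchet differentiable map between real Hilbert spaces. We wish to approximate a solution $w_*$ of the ill-posed equation

$$F(w)=g \tag{1}$$

from an initial guess $w_0$ and data $g^\varepsilon$ satisfying

$$\|g^\varepsilon-g\|\le\varepsilon. \tag{2}$$

Applying Runge-Kutta (RK) schemes to asymptotical regularization [12] produces iterative methods, studied in [9] for linear and in [1] for nonlinear equations. Scherzer [10] added a damping term to the Landweber iteration,

$$w_{k+1}^\varepsilon=w_k^\varepsilon+F'(w_k^\varepsilon)^*(g^\varepsilon-F(w_k^\varepsilon))-\alpha_k(w_k^\varepsilon-\zeta),$$

where $\zeta$ is an a priori guess. Pornsawad and Böckmann [6] did the same for the RK family. With $w_0^\varepsilon=w_0$ and $S_k=F'(w_k^\varepsilon)$, their method is

$$w_{k+1}^\varepsilon=w_k^\varepsilon+\tau_kb^T(\boldsymbol\delta+\tau_kAS_k^*S_k)^{-1}\mathbf 1S_k^*(g^\varepsilon-F(w_k^\varepsilon))-\tau_k^{-1}(w_k^\varepsilon-\zeta). \tag{3}$$

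Here $A\in\mathbb R^{s\times s}$ and $b\in\mathbb R^s$ define a consistent RK scheme, so $\sum_i b_i=1$. The map $\mathbf 1$ repeats a vector $s$ times, and $\boldsymbol\delta$ is the identity on the $s$-fold product space. A continuous version of (3) is analysed in [8], and RK-type methods under logarithmic source conditions in [7].

The main result of [6], its Theorem 2, gives error estimates for (3) under two stopping rules and for exact data. The proof there, in formulas (75)–(103), expands the squared error of a full step, estimates each cross term, and then balances the residual terms separately for each stopping rule.

Our proof writes $w_{k+1}^\varepsilon$ as a convex combination of $\zeta$ and an intermediate point. The long parameter conditions of [6] turn out to ensure that this point is an inexact proximal step for the linearized equation, with relative error at most $1/\sqrt8$. Polarization then removes the residual altogether. The source condition is applied afterwards, at the intermediate point, and the same recursion results in all three cases.

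Several ingredients come from earlier work. Averaging with a fixed anchor is due to Halpern [2], and relative error criteria for proximal steps to Solodov and Svaiter [11]. The polarization argument is standard for exact Levenberg-Marquardt steps; see [3] and [5, Lemma 2.3]. From [6], which builds on [10], we keep the induction hypothesis and the use of consistency together with $A=I+(A-I)$. No result of these papers is assumed below.

Section 2 estimates the two half-steps, and Section 3 proves the theorem. Section 4, which is not needed for that proof, treats the Levenberg-Marquardt method.

## 2. One-Step Analysis

We use the standing assumptions (11)–(13) and (64) of [6]. On a ball $B_\rho(w_0)\subset\mathcal D(F)$ containing $w_*$,

$$\|F'(w)\|\le L,\qquad \|F'(w)-F'(\tilde w)\|\le\tilde L\|w-\tilde w\|,\qquad \tilde L\le1. \tag{4}$$

For the steps under consideration, the inverse in (3) and the inverse of $H_k=\boldsymbol\delta+\tau_kAS_kS_k^*$ exist, and there are $c_1,c_2>0$ such that, for all $y\in Y$,

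$$\frac{c_1}{\sqrt2}\|y\|\le\|b^TH_k^{-1}\mathbf 1y\|\le c_1\|y\|, \tag{5}$$

$$\|b^T(A-I)S_k^*H_k^{-1}\mathbf 1y\|\le c_2\|y\|. \tag{6}$$

For constants $\lambda,C>0$, the *a posteriori* stopping index $k_*$ and the *a priori* stopping index $N_0$ are defined by

$$\|g^\varepsilon-F(w_{k_*}^\varepsilon)\|\le\lambda\varepsilon<\|g^\varepsilon-F(w_k^\varepsilon)\|,\qquad 0\le k<k_*, \tag{7}$$

$$C\tau_{N_0}^{-1}<\varepsilon\le C\tau_k^{-1},\qquad 0\le k<N_0. \tag{8}$$

In this section we fix $k$ with $w_k^\varepsilon\in B_\rho(w_0)$ and $\tau_k\ge2$. We write

$$\tau=\tau_k,\quad \alpha=1/\tau,\quad \beta=1-\alpha,\quad \sigma=\tau/\beta=\tau+1/\beta,\quad S=S_k,\quad S_*=F'(w_*),$$

$$e=e_k=w_k^\varepsilon-w_*,\quad z=w_*-\zeta,\quad r=F(w_k^\varepsilon)-g^\varepsilon,\quad p=b^TH_k^{-1}\mathbf 1r.$$

Since $(\boldsymbol\delta+\tau AS^*S)S^*=S^*H_k$, the iteration (3) reads $e_{k+1}=\beta e-\tau S^*p-\alpha z$. We split it as

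$$x=e-\sigma S^*p,\qquad e_{k+1}=\beta x-\alpha z. \tag{9}$$

If $p$ were equal to $Sx$, the first half would be the proximal step $x=(I+\sigma S^*S)^{-1}e$. The next proof shows that $p$ is close enough to $Sx$.

**Proposition 1.** *Assume (4)–(6), and let $\kappa,\gamma\ge0$ satisfy*

$$\varepsilon\le\kappa\|r\|+\gamma,\qquad \kappa+\tau c_2L+\frac{c_1L^2}{\beta}\le\frac{c_1}{4}. \tag{10}$$

*Then*

$$\|x\|^2+\sigma\|Sx\|^2\le\|e\|^2+\sigma\left(\tfrac13\tilde L^2\|e\|^4+8\gamma^2\right). \tag{11}$$

*Proof.* Apply $b^T$ to $\mathbf 1r=H_k(H_k^{-1}\mathbf 1r)$. By consistency,

$$r=p+\tau SS^*p+\tau Sq,\qquad\text{where } q=b^T(A-I)S^*H_k^{-1}\mathbf 1r.$$

Since $\sigma=\tau+1/\beta$, it follows that

$$Sx-p=(Se-r)+\tau Sq-\beta^{-1}SS^*p. \tag{12}$$

Taylor's formula gives $\|Se-r\|\le\frac12\tilde L\|e\|^2+\varepsilon$. By (5) and (6), the last two terms of (12) have total norm at most $(\tau c_2L+c_1L^2/\beta)\|r\|$. Using (10) and then $c_1\|r\|\le\sqrt2\|p\|$, we obtain

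$$\|Sx-p\|\le\tfrac1{\sqrt8}\|p\|+\tfrac12\tilde L\|e\|^2+\gamma. \tag{13}$$

The Cauchy-Schwarz inequality with weights $\frac18+\frac34+\frac18=1$ bounds the square of the right side by $\|p\|^2+\frac13\tilde L^2\|e\|^4+8\gamma^2$. Hence

$$2\langle Sx,p\rangle=\|Sx\|^2+\|p\|^2-\|Sx-p\|^2\ge\|Sx\|^2-\tfrac13\tilde L^2\|e\|^4-8\gamma^2. \tag{14}$$

Inserting this in $\|e\|^2=\|x+\sigma S^*p\|^2\ge\|x\|^2+2\sigma\langle Sx,p\rangle$ proves (11). □

For the averaging step we use the source condition

$$w_*-\zeta=F'(w_*)^*v,\qquad v\in Y. \tag{15}$$

**Proposition 2.** *Assume (4), (15) and $2L\tilde L\|e\|\le\alpha$. Then*

$$\|e_{k+1}\|^2\le\beta\left(\|x\|^2+2\|Sx\|^2\right)+\alpha^2\left(\|z\|^2+\tfrac23\beta\|v\|^2\right). \tag{16}$$

*Proof.* Since $\|S_*\|\,\|S_*-S\|\le L\tilde L\|e\|\le\alpha/2$,

$$\|S_*x\|^2=\langle S_*x,Sx\rangle+\langle S_*x,(S_*-S)x\rangle\le\tfrac14\|S_*x\|^2+\|Sx\|^2+\tfrac\alpha2\|x\|^2.$$

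That is, $\frac32\|S_*x\|^2\le2\|Sx\|^2+\alpha\|x\|^2$. By (9) and (15),

$$\begin{aligned}\|e_{k+1}\|^2&=\beta^2\|x\|^2-2\alpha\beta\langle S_*x,v\rangle+\alpha^2\|z\|^2\\&\le\beta^2\|x\|^2+\tfrac32\beta\|S_*x\|^2+\tfrac23\alpha^2\beta\|v\|^2+\alpha^2\|z\|^2.\end{aligned}$$

These two estimates and $\beta^2+\alpha\beta=\beta$ give (16). □

## 3. Convergence Rate Analysis

Fix $0<\psi<1$ and choose

$$\tau_k=(k+l_0)^\psi,\qquad \tau_0\ge2. \tag{17}$$

The remaining conditions are (67)–(70) and (72) of [6]. The first is written there as $\Psi(k+l_0)\ge\tilde L^2$ and reads

$$\frac{\tau_k^2}{\tau_{k+1}}-\tau_k+1\ge\tilde L^2. \tag{18}$$

The closeness conditions are

$$\tau_0\|w_0-w_*\|^2\le\tilde C\le\min\{1,\tau_0\rho^2/4\},\qquad 0<\tilde C(\tau_k-1)<1, \tag{19}$$

$$2\|w_*-\zeta\|^2+2(1-\tau_k^{-1})^2\|v\|^2+17c_1^2C^2(\tau_k-1)^2\le\tilde L^2\tilde C/2. \tag{20}$$

Depending on the stopping rule, one of the following is also required:

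$$1+\frac1{\lambda^2}+\frac{2c_1}{\lambda}(\tau_k-1)+2\tau_kc_1^2L^2+(\tau_k-1)\left(2\tau_kc_1c_2L-\tfrac12c_1^2\right)<0, \tag{21}$$

$$\frac{17}{16}+2\tau_kc_1^2L^2+(\tau_k-1)\left(2\tau_kc_1c_2L-\tfrac12c_1^2\right)<0. \tag{22}$$

**Theorem 1** (Pornsawad and Böckmann [6, Theorem 2]). *Let $w_*\in B_{\rho/2}(w_0)$ solve (1). Assume (4)–(6), (15), (17)–(20) and one of the following:*

*(i) $n=k_*$ is given by (7), and (21) holds;*

*(ii) $n=N_0$ is given by (8), and (22) holds;*

*(iii) $\varepsilon=0$, $n\in\mathbb N_0$, and (22) holds.*

*Conditions involving $k$ are needed only for $0\le k<n$. Then*

$$\|w_k^\varepsilon-w_*\|^2\le\tilde C/\tau_k,\qquad 0\le k\le n. \tag{23}$$

*In particular, the error is $O(k_*^{-\psi/2})$ in case (i), $O(\varepsilon^{1/2})$ in case (ii), and $O(k^{-\psi/2})$ in case (iii). The respective constants are $\tilde C^{1/2}$, $(\tilde C/C)^{1/2}$ and $\tilde C^{1/2}$.*

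*Proof.* For $k=0$, (23) is part of (19). Suppose it holds for some $k<n$. Then $\|e\|^2\le\tilde C/\tau_0\le\rho^2/4$, so $w_k^\varepsilon\in B_\rho(w_0)$.

Take $(\kappa,\gamma)=(1/\lambda,0)$, $(0,C/\tau)$ and $(0,0)$ in cases (i), (ii) and (iii), respectively. The first inequality in (10) follows from (7), (8) or $\varepsilon=0$. For the second, drop the term $1+\lambda^{-2}$ from (21), or $\frac{17}{16}$ from (22), and divide by $2c_1(\tau-1)$.

Now (10) gives $4L^2\le\beta$, and (19) gives $\|e\|^2\le\tilde C\alpha\le\alpha^2/\beta$. Thus $2L\tilde L\|e\|\le\alpha$, and both propositions apply. As $\sigma\ge2$ and $\beta\sigma=\tau$, they yield

$$\|e_{k+1}\|^2\le\beta\|e\|^2+\tfrac13\tau\tilde L^2\|e\|^4+\alpha^2\left[\|z\|^2+\tfrac23\beta\|v\|^2+8\tau^3\gamma^2\right]. \tag{24}$$

The middle term is at most $\frac23\tilde L^2\tilde C\alpha^2$, because $\tau\tilde C\le2(\tau-1)\tilde C<2$.

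The bracket is, term by term, at most $\frac23$ of the left side of (20), and so at most $\frac13\tilde L^2\tilde C$. For its second term this uses $\beta\le2\beta^2$. Its third term vanishes except in case (ii). There it equals $8C^2\tau$, and (22) gives $c_1^2(\tau-1)>2$, so that $\tau\le2(\tau-1)\le c_1^2(\tau-1)^2$.

Consequently, by (18),

$$\|e_{k+1}\|^2\le\tilde C(\alpha\beta+\tilde L^2\alpha^2)=\tilde C\,\frac{\tau_k-1+\tilde L^2}{\tau_k^2}\le\frac{\tilde C}{\tau_{k+1}}.$$

This proves (23). The three rates follow from $\tau_k\ge k^\psi$ and $\tau_{N_0}^{-1}<\varepsilon/C$. □

**Remark 1.** For fixed $\tilde C$, condition (19) can hold for only finitely many $k$. The content of the theorem, in [6] as here, is therefore the explicit bound (23) on the range of indices where the hypotheses hold. Our proof does not use the finiteness of this range. Section 4 shows that the range can be arbitrarily long.

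**Remark 2.** The preprint [6] also states a qualitative convergence result, its Theorem 1, which we do not reprove. As printed, its hypotheses are incompatible: condition (35) there implies $c_1\tau_k<9/16$, whereas (36) implies $c_1(\tau_k-1)>4$. The rate theorem uses neither condition.

## 4. Example: The Levenberg-Marquardt Method

Let $s=1$ and $A=b=1$, so that $H_k=I+\tau_kS_kS_k^*$.

We first check that the hypotheses of Theorem 1 can be met for any prescribed number $n$ of steps. Let $0<\tilde L<1$, and take $l_0$ so large that $\tau_0\ge9$ and $\psi l_0^{\psi-1}\le1-\tilde L^2$. Then (18) holds, since its left side is at least $1-(\tau_{k+1}-\tau_k)$. If $F$ is scaled so that $\tau_nL^2\le2/5$, then (5) holds with $c_1=1$. Condition (6) holds with every $c_2>0$, and (21) and (22) hold for $\lambda=8$ and small $c_2$. Finally, (19) and (20) hold if first $\tilde C$, and then $\|w_0-w_*\|$, $\|v\|$ and $C$, are small enough.

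For this method the splitting (9) also gives estimates that remain valid as $k\to\infty$ or $\varepsilon\to0$. We shift the error by a multiple of $z$. A related shift, by the source element, is used by Kokurin [4, Section 5] for the iteratively regularized gradient method.

**Proposition 3.** *Let $s=1$ and $A=b=1$, and let $w_*\in B_{\rho/2}(w_0)$ solve (1). Assume (4) with $L^2\le1/8$, (15), and (17) with $\psi l_0^{\psi-1}\le1/8$. Suppose that*

$$0<K\le\min\{1/4,\tau_0\rho/4\},\qquad \tau_0\|w_0-w_*\|\le K/2,\qquad \|v\|\le K/8.$$

*If $8\varepsilon\tau_k^2\le K$ for $0\le k<n$, then $\|w_n^\varepsilon-w_*\|\le2K/\tau_n$.*

*In particular, for exact data the error is $O(n^{-\psi})$ as $n\to\infty$. For $\varepsilon>0$, stopping at the first $n$ with $8\varepsilon\tau_n^2>K$ gives an error of at most $(32K\varepsilon)^{1/2}$.*

*Proof.* We show by induction that $u_k=e_k+z/\tau_k$ satisfies $\|u_k\|\le K/\tau_k$ for $k\le n$. Since $\|z\|\le L\|v\|\le K/2$, this holds for $k=0$, and for $k=n$ it implies the assertions.

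Suppose it holds for some $k<n$. Then $\|e\|\le2K\alpha\le\min\{\alpha,\rho/2\}$, so $w_k^\varepsilon\in B_\rho(w_0)$. In (12) we now have $q=0$ and $\|\beta^{-1}SS^*p\|\le\|p\|/4$. Hence (13) and (14) hold with $\gamma=\varepsilon$, without appeal to (5). From $u_k=x+(\sigma S^*p+\alpha z)$ we get

$$\|u_k\|^2\ge\|x\|^2+2\sigma\langle Sx,p\rangle+2\alpha\langle S_*x,v\rangle.$$

Since $\|S_*-S\|\le\alpha$ and $1/\sigma\le\alpha$,

$$2\alpha|\langle S_*x,v\rangle|\le2\alpha\|v\|\left(\|Sx\|+\alpha\|x\|\right)\le\sigma\|Sx\|^2+\alpha\|x\|^2+2\alpha^3\|v\|^2.$$

Combining these inequalities with (14) and multiplying by $\beta$ gives

$$\begin{aligned}\|\beta x\|^2&\le\beta\|u_k\|^2+\tau\left(\tfrac13\|e\|^4+8\varepsilon^2\right)+2\alpha^3\|v\|^2\\&\le K^2\alpha^2\left(\beta+\alpha\left(\tfrac13+\tfrac18+\tfrac1{32}\right)\right)\le K^2\alpha^2(1-\alpha/4)^2.\end{aligned}$$

Put $\Delta=\alpha-1/\tau_{k+1}$. Then $0\le\Delta\le(\tau_{k+1}-\tau_k)\alpha^2\le\alpha^2/8$ and $u_{k+1}=\beta x-\Delta z$. Therefore

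$$\|u_{k+1}\|\le K\alpha-2K\Delta+K\Delta=K/\tau_{k+1}.\qquad\square$$

## 5. Conclusions

Under the hypotheses of [6], a modified RK step is an inexact proximal step followed by averaging with $\zeta$. One estimate for each half gives the recursion (24), from which all three rates follow with the original constants. Those hypotheses allow only finitely many steps. For the Levenberg-Marquardt method with a small initial error and source element, the same splitting gives asymptotic rates for exact data and for a priori stopping at $\tau_n\sim\varepsilon^{-1/2}$.
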